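# The exact complexity of variational inequalities with a Lipschitz quasi-strongly monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on closed convex sets with an $L$-Lipschitz operator that is $\mu$-strongly monotone with respect to the solution. For $L/\mu\ge2$ and unrestricted dimension, we find in closed form the smallest worst-case relative distance to the solution attainable with $N\ge2$ evaluations of the operator. It is the same for deterministic and randomized methods. A method that knows neither $L$ nor $N$ attains it up to a factor of 14. The operators in the lower bound are not monotone.

---

Variational inequalities (VIs) give a common form to equilibrium problems of optimization, economics and game theory [1]. The extragradient method of G. M. Korpelevich [2] evaluates the operator twice per iteration. So does the method of Yu. E. Nesterov and L. Scrimali [3] for strongly monotone operators. F. S. Stonyakin [4] made the latter method independent of the Lipschitz constant $L$. He doubles a parameter $\beta_k$ until a difference quotient of the operator is at most $\sqrt{\beta_k(\beta_k+\mu)}$. The iteration then multiplies the estimate of the squared distance to the solution by $\beta_k/(\beta_k+\mu)$.

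For large $\gamma=L/\mu$, estimates of this kind decay as $\exp(-cN/\gamma)$ in the number $N$ of evaluations. This order cannot be improved [5, 6], so the remaining question is the constant. The estimate of [4] gives $c=1/2$. Its proof needs strong monotonicity only between a point and the solution, a property called quasi-strong monotonicity.

Methods with one evaluation per iteration go back to L. D. Popov [7] (see also [8]), and they converge linearly on this class [9, 10]. The best published guarantee we know for it is the factor $\gamma/(\gamma+1)$ per evaluation of G. Kotsalis, G. Lan and T. Li [10], which gives $c=1$. The lower bounds of [5, 6] use affine strongly monotone equations. Such examples cannot close the gap, because Krylov methods solve them with $c=8/(3\sqrt3)\approx1.54$ [11]. Exact complexities are known for smooth strongly convex minimization [12], for fixed-point problems [13], and when the Lipschitz condition too is imposed only at the solution [14]. We know of none for Lipschitz VIs.

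In this note we find the exact complexity of the quasi-strongly monotone class for all $\gamma\ge2$ and $N\ge2$, with arbitrary feasible sets and unrestricted dimension (Theorem 4). The square root in the test of [4] turns out to be sharp: the best possible factor per evaluation is $\beta/(\beta+\mu)$, where $\beta(\beta+\mu)=L^2$. So on this class the convergence factor of [4] can be squared at the same cost, and it cannot be improved further. We also attain this rate without knowing $L$ (Theorem 3), and we show that the product of the factors $\beta_k/(\beta_k+\mu)$ is sharp for nondecreasing sequences $\beta_k\ge\mu$ (Theorem 5).

Let $Q\subset\mathbb R^n$ be closed and convex. Put $\|x\|=\langle Bx,x\rangle^{1/2}$ and $\|x\|_*=\langle x,B^{-1}x\rangle^{1/2}$, where $B=B^T>0$, and let $\pi_Q$ be the projection onto $Q$ in the norm $\|\cdot\|$. We look for $x^*\in Q$ such that
$$\langle g(x^*),x^*-y\rangle\le0\quad\forall y\in Q.\tag{1}$$
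We assume that, for some $L\ge\mu>0$, the operator $g:Q\to\mathbb R^n$ satisfies
$$\|g(x)-g(y)\|_*\le L\|x-y\|\quad\forall x,y\in Q,\tag{2}$$
$$\langle g(y),y-x^*\rangle\ge\mu\|y-x^*\|^2\quad\forall y\in Q.\tag{3}$$
Every $\mu$-strongly monotone operator satisfies (3) at the solution of (1). Conversely, a point $x^*\in Q$ with property (3) solves (1), by continuity of $g$ along segments, and (3) excludes other solutions.

We fix a starting point $y_0\in Q$ and put $R=\|y_0-x^*\|$. Define $q>1$ and $\rho$ by
$$q-q^{-1}=\gamma^{-1},\qquad \rho=\rho(\gamma)=q^{-2}=\exp\Big(-2\operatorname{arsinh}\frac1{2\gamma}\Big).\tag{4}$$
Equivalently, $\rho=\beta/(\beta+\mu)$ for the positive root of $\beta(\beta+\mu)=L^2$.

We first recall the result of [4]. For points $y_i\in Q$ and weights $\lambda_i\ge0$, let
$$S_k=\sum_{i=0}^k\lambda_i,\qquad\Delta_k=\max_{x\in Q}\sum_{i=0}^k\lambda_i\Big[\langle g(y_i),y_i-x\rangle-\frac\mu2\|x-y_i\|^2\Big].\tag{5}$$
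The method of [4] uses $\lambda_0=1$ and $\lambda_i=\mu S_{i-1}/\beta_i$. Its $i$-th iteration evaluates $g$ at an auxiliary point $x$ and ends when the trial point $y=y_i$ passes the test
$$\|g(y)-g(x)\|_*\le\sqrt{\beta_i(\beta_i+\mu)}\,\|y-x\|.\tag{6}$$

**Theorem 1** (F. S. Stonyakin [4, Theorem 2]). *For this method, $\Delta_{k+1}\le\Delta_k$ for all $k\ge0$.*

The proof in [4] uses no monotonicity. Substituting $x=x^*$ in (5) and applying (3), we obtain for $\widetilde y_k=S_k^{-1}\sum_i\lambda_iy_i$
$$\frac\mu2\|\widetilde y_k-x^*\|^2\le\frac{\Delta_k}{S_k}\le\Delta_0\prod_{i=1}^k\frac{\beta_i}{\beta_i+\mu}.\tag{7}$$

**Remark 1.** The smallest $\beta_i$ for which (2) guarantees (6) gives the factor $\rho$. With two evaluations per iteration, (7) then decays as $\rho^{N/2}$.

We now turn to the new results and begin with the upper bounds. Put $\Psi_0(x)=\|x-y_0\|^2$ and $S_0=1$, and let $\lambda_1,\lambda_2,\dots$ be positive. Iteration $k+1$ is as follows.

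> **Algorithm 1. Method with one evaluation per iteration**
>
> 1. $y_{k+1}:=\arg\min_{x\in Q}\big\{\Psi_k(x)+\frac{\lambda_{k+1}}\mu\langle g(y_k),x\rangle\big\}$.
> 2. $\Psi_{k+1}(x):=\Psi_k(x)+\frac{\lambda_{k+1}}\mu\langle g(y_{k+1}),x-y_{k+1}\rangle+\lambda_{k+1}\|x-y_{k+1}\|^2$.
> 3. $S_{k+1}:=S_k+\lambda_{k+1}$.
>
> **Output:** $x_{k+1}:=\arg\min_{x\in Q}\Psi_{k+1}(x)$.

**Remark 2.** The function $\Psi_k(x)-S_k\|x\|^2$ is affine, so each minimization is one projection. The point $x_k$ requires $k+1$ evaluations. The scheme is a form of optimistic dual extrapolation [9], and we estimate the cross term below in the manner of [8, 10]. Our contribution to it is the choice of the weights.

**Lemma 1.** *Let $S,p,\lambda>0$ and $y\in Q$. Suppose that $\Psi(x)-S\|x\|^2$ is affine and $\Psi(x)\ge p\|x-y\|^2$ on $Q$. Let $y^+$ and $\Psi^+$ be obtained from $y,\Psi,\lambda$ by steps 1 and 2, and let $\|g(y^+)-g(y)\|_*\le\ell\|y^+-y\|$. Then $\Psi^+(x^*)\le\Psi(x^*)$ and*
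$$\Psi^+(x)\ge\Big(S+\lambda-\frac{\lambda^2\ell^2}{4\mu^2p}\Big)\|x-y^+\|^2\quad\forall x\in Q.\tag{8}$$

*Proof.* The first claim is (3) at $y^+$. For $x\in Q$, put $d=\|y^+-y\|$ and $e=\|x-y^+\|$. Since $y^+$ minimizes a quadratic with leading term $S\|x\|^2$ over $Q$,
$$\Psi(x)+\frac\lambda\mu\langle g(y),x-y^+\rangle\ge\Psi(y^+)+Se^2\ge pd^2+Se^2.$$
Therefore $\Psi^+(x)\ge pd^2-\frac{\lambda\ell}\mu de+(S+\lambda)e^2$. Minimizing over $d$ gives (8). ∎

Whenever $\Psi_k\ge0$ on $Q$, we have
$$S_k\|x_k-x^*\|^2\le\Psi_k(x^*)-\Psi_k(x_k)\le\Psi_0(x^*)=R^2.\tag{9}$$

**Corollary 1.** *Assume (3). Run Algorithm 1 with $\lambda_i=\mu S_{i-1}/\beta_i$, and suppose that each pair $(y_{i-1},y_i)$ passes the test (6). Then*
$$\|x_k-x^*\|^2\le R^2\prod_{i=1}^k\frac{\beta_i}{\beta_i+\mu}.\tag{10}$$

*Proof.* For $p=S/2$, $\lambda=\mu S/\beta$ and $\ell^2=r^2\beta(\beta+\mu)$, the coefficient in (8) equals
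$$S^+\Big(1-\frac{r^2}2\Big),\qquad\text{where } S^+=S\Big(1+\frac\mu\beta\Big).\tag{11}$$
Taking $r=1$, we get $\Psi_k(x)\ge\frac12S_k\|x-y_k\|^2$ on $Q$ by induction. Now apply (9). ∎

When $L$ and the number of evaluations $N\ge2$ are known, the weights can be improved. Put $s=1/\gamma$, and let $F_j=F_j(s)$ be the Fibonacci polynomials:
$$F_0=0,\qquad F_1=1,\qquad F_{j+1}=sF_j+F_{j-1}.$$
Using Cassini's identity $F_{N-1}F_{N+1}=F_N^2+(-1)^N$, define
$$\theta_N=\theta_N(\gamma)=F_N+\sqrt{F_{N-1}F_{N+1}}=F_N+\sqrt{F_N^2+(-1)^N}.\tag{12}$$
Let $\alpha=\ln q$. For even $N$, the number $F_N=\sinh(N\alpha)/\cosh\alpha$ lies between $\sinh((N-1)\alpha)$ and $\sinh(N\alpha)$. For odd $N$ the same holds with $\cosh$ in place of $\sinh$. Hence
$$q^{N-1}\le\theta_N\le q^N.\tag{13}$$

One sequence will define both the optimal method and the worst example:
$$c_0=u:=\sqrt{F_{N+1}/F_{N-1}},\qquad c_1=1,\qquad c_{j+1}=sc_j+c_{j-1}.\tag{14}$$
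We have $c_j=F_j+uF_{j-1}$ for $j\ge1$, and therefore
$$c_N=\theta_N,\qquad c_{N+1}=uc_N.\tag{15}$$

**Theorem 2.** *Assume (2) and (3), and let $N\ge2$. The numbers*
$$S_k=\frac{c_Nc_{k+1}}{c_{N-k}},\qquad k=0,\dots,N-1,$$
*increase strictly from $S_0=1$. Algorithm 1 with $\lambda_k=S_k-S_{k-1}$ gives, after $N$ evaluations,*
$$\|x_{N-1}-x^*\|\le R/\theta_N.$$

*Proof.* For $0\le k\le N$, put $D_k=c_{k+1}c_{N+1-k}-c_kc_{N-k}$. Then $D_0=D_N=0$ by (15), and (14) gives
$$D_k+D_{k+1}=2s\,c_{k+1}c_{N-k}.\tag{16}$$
In particular, $D_1=2sc_N>0$.

Write $c_j=A_1q^j+A_2\bar q^{\,j}$, where $\bar q=-1/q$. In $D_k$, the terms containing $A_1^2$ and $A_2^2$ do not depend on $k$. Using $q\bar q=-1$ for the other terms, we get
$$D_k=D_k-D_0=2A_1A_2\,(q^k-\bar q^{\,k})(q^{N-k}-\bar q^{\,N-k}).$$
Both brackets are positive for $0<k<N$. So these $D_k$ have the sign of $D_1$, and
$$\lambda_k=\frac{c_ND_k}{c_{N-k}\,c_{N-k+1}}>0.$$

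Put $p_k=c_ND_{k+1}/(2s\,c_{N-k}^2)$. Then $p_0=1$, $p_k>0$ for $k<N-1$, and $p_{N-1}=0$. By (16), for $1\le k\le N-1$,
$$p_k+\frac{\lambda_k^2}{4s^2p_{k-1}}=\frac{c_N(D_{k+1}+D_k)}{2s\,c_{N-k}^2}=S_k.$$
Lemma 1 with $\ell=L$ now gives $\Psi_k(x)\ge p_k\|x-y_k\|^2$ on $Q$ for $k=0,\dots,N-1$. Since $S_{N-1}=\theta_N^2$, the claim follows from (9). ∎

Next we remove the need to know $L$ and $N$. Doubling $\beta$ may overestimate $L$ and so lose the constant in the exponent. We use the largest difference quotient seen so far, which never exceeds $L$. Observed quotients also drive the adaptive methods of [15–17]. The additional device here is to accept a step that slightly violates (6) and to correct the estimating function for the violation.

Initially $y=z=y_0$ and $M=\mu$. Each iteration is as follows.

> **Algorithm 2. Adaptive modification of Algorithm 1**
>
> 1. Find $\beta>0$ from $\beta(\beta+\mu)=M^2$ and put $y^+:=\pi_Q\big(z-\frac1{2\beta}B^{-1}g(y)\big)$.
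> 2. Put $r:=\max\Big\{1,\dfrac{\|g(y^+)-g(y)\|_*}{M\|y^+-y\|}\Big\}$, with $r:=1$ if $y^+=y$.
> 3. **If** $(2-r^2)(\beta+\mu)\ge\beta$, **then** put $z:=y^++\dfrac{2\beta(z-y^+)-B^{-1}g(y^+)}{2r^2(\beta+\mu)}$ and $y:=y^+$. **Otherwise** keep $y$ and $z$.
> 4. $M:=rM$.
>
> **Output:** $y$.

Every iteration, accepted or not, costs one projection and one evaluation.

**Theorem 3.** *Assume (2) and (3). For every $N\ge1$, the output of Algorithm 2 after $N$ evaluations satisfies*
$$\|y-x^*\|^2\le2e^4\rho^{\,N-1}R^2.$$

*Proof.* We maintain a function $\Psi(x)=S\|x-z\|^2+\mathrm{const}$ such that $\Psi(x)\ge\frac S2\|x-y\|^2$ on $Q$. Put $E=\Psi(x^*)/S$, so that $\|y-x^*\|^2\le2E$. Initially $\Psi=\Psi_0$ and $E=R^2$.

Suppose a step is accepted, so that $r^2<2$. Apply Lemma 1 with $p=S/2$, $\lambda=\mu S/\beta$ and $\ell=rM$. Its point $y^+$ is the one in step 1. By (11),
$$\Psi^+(x)\ge S^+\Big(1-\frac{r^2}2\Big)\|x-y^+\|^2\quad\text{on }Q.$$
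Define $\Psi^{\rm new}(x)=\Psi^+(x)+(r^2-1)S^+\|x-y^+\|^2$. This quadratic has leading coefficient $r^2S^+$, and its centre is the point $z$ of step 3. On $Q$ it is at least $\frac12r^2S^+\|x-y^+\|^2$, as required. Moreover,
$$\Psi^{\rm new}(x^*)\le\Big(1+\frac{r^2-1}{1-r^2/2}\Big)\Psi^+(x^*)\le\frac{r^2}{2-r^2}\Psi(x^*).$$
Thus $E$ is multiplied by at most $\beta/\big((\beta+\mu)(2-r^2)\big)$. A rejected step leaves $E$ unchanged.

In both cases $E$ is multiplied by at most $e^{-G}$, where
$$G=\max\{0,\sigma(M)-\chi(r)\},\qquad\sigma(M)=2\operatorname{arsinh}\frac\mu{2M},\qquad\chi(r)=-\ln(2-r^2),$$
and $\chi(r)=+\infty$ for $r^2\ge2$. We always have $\mu\le M\le L$. On this interval $0.96\,\mu/M\le\sigma(M)\le\mu/M$. We claim that
$$G\ge\sigma(L)-\frac{4(r-1)M}{L}.\tag{17}$$
For $r\ge5/4$ the right side is nonpositive. For $r\le5/4$, convexity of $\chi$ gives $\chi(r)\le4\ln\frac{16}7\,(r-1)\le3.4(r-1)$. The number $\tau=\sigma(L)/\sigma(M)$ is at most $\min\{1,M/(0.96L)\}$. Hence
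$$G\ge\tau\big(\sigma(M)-\chi(r)\big)=\sigma(L)-\tau\chi(r),$$
which implies (17).

The quantities $(r-1)M$ are the increments of $M$, so their sum is at most $L$. Adding (17) over $N-1$ iterations and using $e^{-\sigma(L)}=\rho$ completes the proof. ∎

We now construct an example showing that these estimates are sharp. By a *method with $N$ evaluations* we mean any deterministic or randomized rule that successively chooses points $v_0,\dots,v_{N-1}\in Q$, receives the values of $g$ at them, and returns a point $v_N$. It may know $Q,B,y_0,\mu,L,N,R$, and all other computation is free. Projection does not increase the distance to $x^*$, so we may assume $v_N\in Q$.

Chains that reveal one link per evaluation are classical [18], and thresholds are a standard way to hide them from randomized methods [19]. In a skew-symmetric chain each link acts both forwards and backwards. In our chain it acts only forwards, which halves the Lipschitz constant, and the boundary of $Q$ supplies the reaction.

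Fix $\nu>0$, $\delta\in(0,\frac12)$, an integer $m\ge(N+1)^2/\delta^2$, and positive numbers $a_1,\dots,a_{N+1}$. Put
$$T_t=\sum_{i=t}^{N+1}a_i^2\quad(1\le t\le N+1),\qquad\kappa_t=\frac{T_{t+1}}{a_ta_{t+1}}\quad(1\le t\le N).$$
Take $B=I$, $y_0=0$, and the product of simplices
$$Q=\Big\{x=(a_1w_1,\dots,a_{N+1}w_{N+1}):\ w_t\in\mathbb R^m_+,\ \sum_{i=1}^m w_{t,i}\le1\Big\}.$$
The operator depends on hidden indices $j=(j_1,\dots,j_{N+1})\in\{1,\dots,m\}^{N+1}$. Write $\xi_t=w_{t,j_t}$ and $\xi_0=1$. With $h(\xi)=\max\{0,\xi-\delta\}/(1-\delta)$, define
$$g_{t,i}(x)=\begin{cases}-\nu\,\dfrac{T_t}{a_t}\,h(\xi_{t-1}),&i=j_t,\\[2mm] \nu\,a_t\,h(w_{t,i}),&i\ne j_t.\end{cases}\tag{18}$$
Let $x^*$ be the vertex of $Q$ at which all $\xi_t=1$. Then $R^2=T_1$.

We check the Lipschitz condition and condition (3).

**Lemma 2.** *(a) For $1\le k\le N$, the operator (18) is Lipschitz with constant*
$$\frac{\nu}{1-\delta}\max\{1,\kappa_1,\dots,\kappa_k\}$$
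*on the set $Q_k=\{x\in Q:\xi_t\le\delta\text{ for }k<t\le N\}$. Here $Q_N=Q$.*

*(b) For all $x\in Q$, we have $\langle g(x),x-x^*\rangle\ge(1-2\delta)\,\nu\,\|x-x^*\|^2$.*

*Proof.* (a) The component $g_{1,j_1}$ is constant. Every other component depends on one coordinate of $x$, and different components depend on different coordinates. For $i\ne j_t$, the component $g_{t,i}$ has Lipschitz constant $\nu/(1-\delta)$. The component $g_{t+1,j_{t+1}}$ has Lipschitz constant $\nu\kappa_t/(1-\delta)$, and it vanishes on $Q_k$ when $t>k$. Summing squares proves (a).

(b) Substituting the definition of $T_t$ and changing the order of summation, we get
$$\frac1\nu\langle g(x),x-x^*\rangle=\sum_{t=1}^{N+1}a_t^2\Big[\sum_{l=1}^th(\xi_{l-1})(1-\xi_l)+\sum_{i\ne j_t}w_{t,i}\,h(w_{t,i})\Big].\tag{19}$$
For $\xi\in[0,1]$ we have $1-\xi\ge(1-\delta)(1-h(\xi))$ and $0\le h(\xi)\le\xi$. Therefore
$$h(\xi_{l-1})(1-\xi_l)\ge(1-\delta)\,h(\xi_{l-1})\big(1-h(\xi_l)\big)\ge(1-\delta)\big(h(\xi_{l-1})-h(\xi_l)\big).$$
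By telescoping, the first inner sum in (19) is at least $(1-\delta)(1-\xi_t)$.

Next, $h(w)\ge w-\delta$ and $\sum_{i\ne j_t}w_{t,i}\le1-\xi_t$. So the second inner sum is at least $\sum_{i\ne j_t}w_{t,i}^2-\delta(1-\xi_t)$. Since $1-\xi_t\ge(1-\xi_t)^2$, the bracket in (19) is at least
$$(1-2\delta)\Big[(1-\xi_t)^2+\sum_{i\ne j_t}w_{t,i}^2\Big].$$
Multiplying by $a_t^2$ and summing proves (b). ∎

**Lemma 3.** *For every method with $N$ evaluations there is $j$ such that, with probability at least $1-\delta$,*
$$\xi_t(v_k)\le\delta\quad\text{for all }0\le k<t\le N+1.\tag{20}$$
*In this event $\|v_k-x^*\|\ge(1-\delta)a_{N+1}$ for $k=0,\dots,N$.*

*Proof.* Let $g^{(k)}$ be given by (18) in the blocks $t\le k$, and by $g^{(k)}_{t,i}=\nu a_th(w_{t,i})$ for all $i$ in the blocks $t>k$. This operator depends only on $j_1,\dots,j_k$. If $\xi_t(x)\le\delta$ for all $t>k$, then $g(x)=g^{(k+1)}(x)$. Indeed, the two can differ only in the components $(t,j_t)$ with $t>k+1$, and there both vanish.

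Choose $j$ uniformly and independently of the random choices of the method. Consider an auxiliary run in which the answer at $v_k$ is $g^{(k+1)}(v_k)$. In this run $v_k$ is independent of $j_t$ for $t>k$. At most $1/\delta$ entries of any $w_t$ exceed $\delta$, so each inequality in (20) fails with probability at most $1/(\delta m)$. There are at most $(N+1)^2$ inequalities, so all of them hold with probability at least $1-\delta$.

In that event the auxiliary run coincides with the true run, by induction on $k$. Averaging over $j$ gives a fixed $j$ with the required property. The last claim follows by looking at the coordinate $(N+1,j_{N+1})$. ∎

We can now prove the main result. Let
$$\mathcal E_N(\gamma)=\inf\,\sup\ \frac{\mathbb E\|v_N-x^*\|}{\|y_0-x^*\|}.$$
The infimum is over methods with $N$ evaluations. The supremum is over all dimensions and all problems satisfying (2) and (3) with $y_0\ne x^*$.

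**Theorem 4.** *For all $\gamma\ge2$ and $N\ge2$,*
$$\mathcal E_N(\gamma)=\frac1{\theta_N(\gamma)}=\frac1{F_N(1/\gamma)+\sqrt{F_N(1/\gamma)^2+(-1)^N}}.$$
*The deterministic method of Theorem 2 attains the infimum. Moreover,*
$$\rho^N\le\mathcal E_N(\gamma)^2\le\rho^{N-1},$$
*and the error of Algorithm 2 after $N$ evaluations is at most $14\,\mathcal E_N(\gamma)R$.*

*Proof.* Theorem 2 gives $\mathcal E_N\le1/\theta_N$. For the converse, put
$$\nu=\frac\mu{1-2\delta},\qquad\Gamma=(1-\delta)(1-2\delta)\gamma,$$
with $\delta$ so small that $\Gamma\ge\sqrt3$. Form the sequence (14) with $s=1/\Gamma$, and take
$$a_t=c_{N+1-t}\quad(1\le t\le N),\qquad a_{N+1}=\sqrt{\Gamma u}.$$
The recurrence gives $c_i^2=\Gamma(c_ic_{i+1}-c_{i-1}c_i)$. Together with $a_{N+1}^2=\Gamma c_0c_1$, this yields
$$T_t=\Gamma\,c_{N+1-t}\,c_{N+2-t}\qquad(1\le t\le N+1).$$
Hence $\kappa_t=\Gamma$ for $t<N$, and $\kappa_N=\sqrt{\Gamma u}$. Since $sF_{N-2}\le F_{N-1}$,
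$$u^2=1+s^2+\frac{sF_{N-2}}{F_{N-1}}\le3\le\Gamma^2.$$
So $\kappa_N\le\Gamma$ as well. By Lemma 2, the operator (18) satisfies (3) with the constant $\mu$, and (2) with the constant $\nu\Gamma/(1-\delta)=L$.

By (15),
$$\frac{R^2}{a_{N+1}^2}=\frac{c_Nc_{N+1}}u=\theta_N(\Gamma)^2.$$
Lemma 3 now gives $\mathcal E_N(\gamma)\ge(1-\delta)^2/\theta_N(\Gamma)$. Letting $\delta\to0$ proves the formula.

The bounds in terms of $\rho$ are (13). The last claim follows from Theorem 3, because $q<1.29$ for $\gamma\ge2$, and so $\sqrt2\,e^2q<14$. ∎

**Remark 3.** The lower bound also holds for two wider kinds of methods.

- Evaluations outside $Q$ may be allowed, provided (3) is required only on $Q$. Extend (18) by $g\circ\pi_Q$. The extension is $L$-Lipschitz on $\mathbb R^n$, and evaluating it amounts to evaluating $g$ in $Q$.
- Each of the $N$ steps may consist of $P$ simultaneous evaluations. Multiply $m$ by $P$ in Lemma 3.

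In particular, trying many values of $\beta$ in parallel cannot improve the worst-case rate.

The point of (7) and (10) is that the $\beta_i$ may be much smaller than $L$. The next theorem shows that (10) makes full use of this information when the sequence does not decrease, as in Algorithm 3 of [4].

**Theorem 5.** *Let $\mu\le\beta_1\le\dots\le\beta_K$ and $\eta\in(0,1)$. For every method with $K+1$ evaluations there is a problem with a Lipschitz operator satisfying (3) on which, with probability at least $1-\eta$, the following hold.*

*(a) Every pair $(v_i,v_k)$ with $0\le i<k\le K$ passes the test (6) with the parameter $\beta_k$.*

*(b) The output satisfies*
$$\|v_{K+1}-x^*\|^2\ge(1-\eta)\,\frac{\beta_1}{\beta_1+\mu}\;R^2\prod_{k=1}^K\frac{\beta_k}{\beta_k+\mu}.$$

*Proof.* Put $N=K+1$, $\beta_0=\beta_1$ and $\nu=\mu/(1-2\delta)$. Define $b_k>0$ by
$$\mu\sqrt{b_k(b_k+1)}=(1-\delta)(1-2\delta)\sqrt{\beta_k(\beta_k+\mu)}.$$
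The sequence $b_k$ is nondecreasing, and $b_k\to\beta_k/\mu\ge1$ as $\delta\to0$. Choose the $a_t$ so that
$$T_1=1,\qquad T_{t+1}=\frac{b_{t-1}}{b_{t-1}+1}\,T_t\quad(1\le t\le N).$$
For $t\le K$ we have $a_t^2=T_{t+1}/b_{t-1}$ and $a_{t+1}^2=T_{t+1}/(b_t+1)$. Hence $\kappa_t^2=b_{t-1}(b_t+1)$, and for small $\delta$
$$\max\{1,\kappa_1,\dots,\kappa_k\}\le\sqrt{b_k(b_k+1)}\qquad(1\le k\le K).$$

In the event (20), the points $v_0,\dots,v_k$ lie in $Q_k$, so Lemma 2 gives (a). Also $R=1$ and $a_{N+1}^2=\prod_{k=0}^Kb_k/(b_k+1)$. For small $\delta$, Lemma 3 gives (b). ∎

Thus, for such sequences, no method improves the right side of (10) by more than the single factor $\beta_1/(\beta_1+\mu)\ge1/2$.

The estimate of the gap $\Delta_k/S_k$ in (7) holds for all Lipschitz operators, even without (3). In that generality, the leading constant in its exponent is already the best possible.

**Corollary 2.** *Fix $L\ge\mu>0$ and $C,\omega>0$. Suppose that for every $N$ some method with $N$ evaluations assigns nonnegative weights, of sum $S>0$, to its evaluation points so that their gap (5) always satisfies*
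$$\Delta/S\le C\,\Delta_0\,\omega^N$$
*for every $Q$ and every $L$-Lipschitz operator. Here $\Delta_0$ is the gap of the single point $y_0$ with weight 1. Then $\omega\ge\rho(2\gamma)$.*

*Proof.* For small $\delta$, put
$$\nu=\frac{(1+\delta)\mu}{2(1-2\delta)},\qquad\Gamma=\frac{(1-\delta)L}\nu\ge1,\qquad\rho'=\rho(\Gamma),$$
and choose the $a_t$ so that $T_t=(\rho')^{t-1}$. Then $\kappa_t=\sqrt{\rho'}/(1-\rho')=\Gamma$ for $t<N$, and $\kappa_N\le\Gamma$. So the operator (18) is $L$-Lipschitz.

Substitute $x=x^*$ in (5). By Lemmas 2 and 3, with positive probability,
$$\Delta/S\ge\tfrac12\,\delta\mu(1-\delta)^2(\rho')^N.$$
On the other hand, $\Delta_0\le\|g(0)\|^2/(2\mu)=\nu^2/\big(2\mu(1-\rho')\big)$, which does not depend on $N$. Letting $N\to\infty$ gives $\omega\ge\rho'$. Finally, $\Gamma\to2\gamma$ as $\delta\to0$. ∎

Both $\rho(2\gamma)$ and the factor $\rho(\gamma)^{1/2}$ per evaluation in Remark 1 equal $\exp\big(-\frac1{2\gamma}+O(\gamma^{-3})\big)$.

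We finish with two illustrations. For $\gamma=2$ and $N=3$, the sequence (14) is $\frac32,1,2,2,3$. The optimal method has $(S_0,S_1,S_2)=(1,2,4)$, and the limiting example has $(a_1,\dots,a_4)=(2,2,1,\sqrt3)$. So three evaluations guarantee half the initial distance, and no smaller fraction can be guaranteed.

Table 1 uses the condition number $\gamma\approx26.72$ of the test problem in [4]. Its entries are values of the formulas, not results of experiments.

**Table 1.** Guaranteed factors for the squared distance after $N$ evaluations.

| $N$ | $\rho^{N/2}$ (Remark 1) | $\mathcal E_N(\gamma)^2$ (Theorem 4) |
|---|---|---|
| 50 | $3.9\cdot10^{-1}$ | $1.5\cdot10^{-1}$ |
| 100 | $1.5\cdot10^{-1}$ | $2.4\cdot10^{-2}$ |
| 200 | $2.4\cdot10^{-2}$ | $5.6\cdot10^{-4}$ |
| 400 | $5.6\cdot10^{-4}$ | $3.2\cdot10^{-7}$ |

**Remark 4.** Corollary 1 and Theorems 2 and 3 apply in particular to strongly monotone operators. The lower bounds use the operator (18), which is not monotone, and they rely on the constraints. They therefore do not determine the exact constant for the smaller class of strongly monotone operators, or for $Q=\mathbb R^n$. They do show that any dimension-independent rate better than $\rho$ per evaluation on general sets must use more about the operator than (2) and (3).
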